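# A Short Convergence Proof for the Wavelet Amendment of Polynomial Models in Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence and convergence rate theorems of Śliwiński, Rozenblit, Marcellin and Klempous are given a short proof, in which one elementary inequality for exchangeable functions replaces the order-statistics lemmas. The system has a stable linear part, a piecewise Hölder nonlinearity with square-integrable output, and an i.i.d. input whose density is positive on the identification interval. Under the original conditions on the scale, the estimate is shown to converge if and only if the variance of the sample mean of the external noise vanishes. If the density is also bounded away from zero, the original rate holds if and only if this variance is at most of the order of that rate. The conditions on the noise and the lower bound on the density are absent from the original statements and cannot be omitted.**

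***Index Terms*—Exchangeability, Hammerstein system, nonlinear system identification, order statistics, wavelet regression estimate.**

## I. Introduction

A polynomial model of the nonlinearity in a Hammerstein system can be corrected by a wavelet estimate computed from sorted measurements. Śliwiński, Rozenblit, Marcellin and Klempous [1] proposed such a correction and stated two theorems on its mean integrated squared error (MISE): one on convergence and one on its rate. The difficulty in both is that each input plays two roles. It helps to determine the weights of the estimate, and, through the dynamics, it disturbs later outputs.

The argument in [1] treats the bias and variance of each wavelet coefficient and takes the necessary bounds from Greblicki and Pawlak [2, Lemma 1, (14)–(18), (B.4)]. That paper is the closest earlier work; see also [3], [4]. Here the two roles are separated instead. For each lag, the measurements are split into two halves so that neither half contains an input that disturbs it at this lag. Given everything outside a half, its disturbances are constants and its weights are exchangeable. The resulting proof

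- treats the dynamics and the correlated external noise by the same short lemma;
- needs no coefficient-wise bias or variance bounds, no covariances of reordered noise, and no joint law of spacings.

The only distributional formula used is the probability that an interval contains no input.

Several ingredients are classical. Weights obtained by integrating between design points are those of Gasser and Müller [5]. The second-moment identity in Lemma 1 is the one underlying permutation statistics [6]. Splitting a dependent sum into simpler classes is a device of Hoeffding [7] and Janson [8]. In static regression with a random design, correlated errors are known to affect the rate through the estimation of the mean [9]–[11]. The wavelet approximation bound is standard [12] and is argued as in [1].

## II. Assumptions and Preliminaries

The system is

$$y_j=\sum_{i=0}^{\infty}\lambda_i m(x_{j-i})+z_j. \tag{1}$$

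The assumptions are those of [1], in the following precise form.

1) The inputs $x_j$, $j\in\mathbb Z$, are i.i.d. with a density $f$ that is positive on $[0,1]$. The noise $\{z_j\}$ is stationary, has zero mean and finite variance, and is independent of the input.
2) $Em^2(x_1)<\infty$, and $m$ has Hölder exponent $\nu>0$ on $[0,1]$ apart from finitely many *break points*. That is, on each open piece into which these points divide $(0,1)$, $m$ has $\lceil\nu\rceil-1$ bounded derivatives. The highest of them ($m$ itself if $\nu\le1$) is Hölder continuous of order $\nu-\lceil\nu\rceil+1$.
3) The dynamics is stable: $\sum_i|\lambda_i|<\infty$.
4) The pairs $(x_j,y_j)$, $j=1,\dots,k$, are measured.
5) A polynomial model $\tilde\mu_p$ of degree less than $p$ is given, where $p\ge2$.

The moment condition in Assumption 2 makes the output a second-order process. It is automatic if $m$ is bounded on the range of the input.

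The function to be identified and its residual part are

$$\mu(x)=\lambda_0m(x)+Em(x_1)\sum_{i\ge1}\lambda_i,\qquad \mu_r=\mu-\tilde\mu_p .$$

With $u_j=m(x_j)-Em(x_j)$, equation (1) becomes

$$y_j=\mu(x_j)+\sum_{i\ge1}\lambda_iu_{j-i}+z_j. \tag{2}$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and $|I|$ for the length of an interval. The letter $C$ denotes constants that do not depend on $k$, on a wavelet scale, or on a lag.

### A. Wavelets on Intervals

The construction of Cohen, Daubechies and Vial [13] gives an orthonormal basis of $L^2[0,1]$. It consists of bounded scaling functions $\varphi_{Mn}$, $0\le n<2^M$, and wavelets $\psi_{ln}$, $l\ge M$, $0\le n<2^l$, with the following properties.

- Each $\psi_{ln}$ is orthogonal to all polynomials of degree less than $p$.
- Each $\psi_{ln}$ is bounded by $C2^{l/2}$ and vanishes outside an interval $J_{ln}\subset[0,1]$ of length at most $C2^{-l}$.
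- At each scale $l$, a point lies in at most $C$ of the intervals $J_{ln}$.

For $K\ge M$, let $P$ be the orthogonal projection onto the span of the $\varphi_{Mn}$ and the $\psi_{ln}$ with $l<K$. By the first property, $P$ fixes the polynomials of degree less than $p$. By the other two, the squares of the spanning functions sum to at most $C2^K$ at every point. The Cauchy–Schwarz inequality therefore gives $\|P\mathbf 1_I\|^2\le C2^K|I|^2$ for any interval $I\subset[0,1]$. Since also $\|P\mathbf 1_I\|^2\le|I|$,

$$\|P\mathbf 1_I\|^2\le C|I|\,h(|I|),\qquad h(s)=\min\{1,2^Ks\}. \tag{3}$$

## III. Identification Algorithm

We keep the measurements in their time order. For $x_j\in[0,1]$, define the *cell* $I_j=(x_j^-,x_j]$, where $x_j^-$ is the largest measured input in $[0,x_j)$, or $0$ if there is none. Inputs outside $[0,1]$ have empty cells. Almost surely the cells are disjoint.

The estimate of [1, (8), (9)] is

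$$\hat\mu_r=\sum_{n=0}^{2^M-1}\hat\alpha_{Mn}\varphi_{Mn}+\sum_{l=M}^{K-1}\sum_{n=0}^{2^l-1}\hat\beta_{ln}\psi_{ln},$$

where

$$\hat\alpha_{Mn}=\sum_{j=1}^k y_j\int_{I_j}\varphi_{Mn}-\langle\tilde\mu_p,\varphi_{Mn}\rangle,\qquad \hat\beta_{ln}=\sum_{j=1}^k y_j\int_{I_j}\psi_{ln}.$$

These are the coefficients of $\sum_jy_j\mathbf 1_{I_j}-\tilde\mu_p$. Since $P\tilde\mu_p=\tilde\mu_p$,

$$\tilde\mu_p+\hat\mu_r=\sum_{j=1}^ky_jg_j,\qquad g_j=P\mathbf 1_{I_j}. \tag{4}$$

The polynomial model thus cancels from the error, even if it was fitted to the same data. The residual estimate and the corrected model have the same error,

$$\operatorname{MISE}\hat\mu_r=E\|\hat\mu_r-\mu_r\|^2=E\|\tilde\mu_p+\hat\mu_r-\mu\|^2.$$

## IV. Algorithm Properties

The correlation of the external noise enters only through

$$v_k=E\Big(\frac1k\sum_{j=1}^kz_j\Big)^2\le\frac2k\sum_{n=0}^{k-1}|Ez_0z_n|.$$

In particular, $v_k\to0$ if the covariances tend to zero. If they are summable, as for white or stable ARMA noise, then $v_k=\mathcal O(1/k)$.

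### A. Convergence

*Theorem 1:* Under Assumptions 1–5, let $K=K(k)\to\infty$ and $2^K/k\to0$. Then $\operatorname{MISE}\hat\mu_r\to0$ if and only if $v_k\to0$.

*Proof:* See Appendix A. ∎

No upper bound, positive lower bound, or smoothness of $f$ is required here.

### B. Convergence Rate

Put $\gamma=\min\{\nu,p\}$ if there are no break points, and $\gamma=\min\{\nu,1/2\}$ otherwise.

*Theorem 2:* Under Assumptions 1–5, let $f\ge\delta>0$ on $[0,1]$ and

$$K(k)=\Big\lceil\frac{\log_2k}{2\gamma+1}\Big\rceil .$$

Then

$$\operatorname{MISE}\hat\mu_r=\mathcal O\big(k^{-2\gamma/(2\gamma+1)}+v_k\big).$$

Moreover, $\operatorname{MISE}\hat\mu_r=\mathcal O(k^{-2\gamma/(2\gamma+1)})$ if and only if $v_k=\mathcal O(k^{-2\gamma/(2\gamma+1)})$.

*Proof:* See Appendix B. ∎

*Remark 1:* The scales, the classes of nonlinearities and the rates are those of [1]. The statements there contain no condition on $v_k$ and ask only that $f$ be positive. Read literally, they are false, as Section V shows. The conditions on $v_k$ above are the weakest possible. The bound $f\ge\delta$ holds for every density that is continuous and positive on $[0,1]$.

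*Remark 2:* The variance bound $\mathcal O(2^l/k)$ is quoted in [1] for a single coefficient at scale $l$. Summed over all coefficients, it gives $\mathcal O(4^K/k)$ rather than the $\mathcal O(2^K/k)$ of [1, (19)]. Bounding the whole projection at once avoids this step. Our comparison concerns the argument as presented in [1]; we have not examined the proofs in [2]–[4], and use none of their results.

## V. Illustration

Two examples show why the conditions discussed in Remark 1 are needed.

*Example 1:* Let $z_j=z_0$ for all $j$, where $z_0=\pm1$ with equal probabilities. This noise satisfies Assumption 1, but $v_k=1$. By Theorem 1 the error does not vanish.

*Example 2:* Let $m\equiv1$, $\lambda_0=1$, $\lambda_i=0$ for $i\ge1$, and $z_j=0$. Take $f(x)=\frac32(1-|x|)^2$ for $|x|<1$, with $f(1)=1$ and $f=0$ elsewhere. The input has zero mean, and $f$ is positive on $[0,1]$ but not bounded away from zero.

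Let $x^*$ be the largest measured input in $[0,1]$, or $0$ if there is none. By (4), $\langle\hat\mu_r-\mu_r,1\rangle=x^*-1$. The interval $(1-k^{-1/3},1]$ contains no measured input with probability $(1-\frac1{2k})^k\ge\frac12$. Hence, at any scale,

$$\operatorname{MISE}\hat\mu_r\ge E(1-x^*)^2\ge\tfrac12k^{-2/3}.$$

With $\nu=p\ge2$, the rate in Theorem 2 would be $k^{-4/5}$ or faster.

## VI. Conclusion

Both theorems of [1], with their hypotheses completed as above, follow from an identity for exchangeable functions and the probability of an empty interval. The dependence between the weights and the system dynamics never has to be computed. It is handled by conditioning on half of the measurements, one lag at a time.

## Appendix A: Proof of Theorem 1

Let $k\ge4$ and $K\ge M$. The first $k-1$ inputs cut $[0,1]$ into *gaps*. Let $\ell(t)$ be the length of the gap containing $t$, and put

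$$\rho=\int_0^1Eh(\ell(t))\,dt.$$

*Lemma 1:* Let $A\subset\{1,\dots,k\}$ have $N\ge2$ elements. For each $j\in A$, let $e_j$ be a square-integrable function of the external noise and of one input whose index is not in $A$. Then

$$E\Big\|\sum_{j\in A}e_jg_j\Big\|^2\le C\rho\max_{j\in A}Ee_j^2+E\Big(\frac1N\sum_{j\in A}e_j\Big)^2. \tag{5}$$

*Proof:* Let $E'$ denote expectation given the external noise and all inputs with indices outside $A$. Under this conditioning the $e_j$ are constants. The inputs $x_j$, $j\in A$, remain i.i.d., and permuting them permutes the $g_j$. Thus $d=E'\|g_j\|^2$ and $c=E'\langle g_j,g_{j'}\rangle$ do not depend on the distinct indices $j,j'\in A$, and $|c|\le d$. Expanding the square gives

$$E'\Big\|\sum_{j\in A}e_jg_j\Big\|^2=(d-c)\sum_{j\in A}e_j^2+c\Big(\sum_{j\in A}e_j\Big)^2 .$$

When all $e_j$ equal $1$, the left side is at most $1$, because the cells are disjoint and $P$ is a contraction. Hence $c\le N^{-2}$. Using also $d-c\le2d$ and taking expectations,

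$$E\Big\|\sum_{j\in A}e_jg_j\Big\|^2\le2\sum_{j\in A}E\big(e_j^2\|g_j\|^2\big)+E\Big(\frac1N\sum_{j\in A}e_j\Big)^2 .$$

Now fix $j\in A$ and delete from the sample the input on which $e_j$ depends. If that input is not in the sample, delete any input other than $x_j$. The cell $I_j$ can only grow, and the new cell $I_j'$ is independent of $e_j$. The new cells are gaps of the $k-1$ remaining inputs, so by symmetry $E\big(|I_j'|h(|I_j'|)\big)\le\rho/(k-1)$. By (3),

$$E\big(e_j^2\|g_j\|^2\big)\le C\rho\,Ee_j^2/(k-1).$$

Summing over $j\in A$ gives (5). ∎

By (2) and (4), the error is

$$\hat\mu_r-\mu_r=(P\mu-\mu)+P(S-\mu)+\sum_{i\ge1}\lambda_iU_i+Z, \tag{6}$$

where

$$S=\sum_{j=1}^k\mu(x_j)\mathbf 1_{I_j},\qquad U_i=\sum_{j=1}^ku_{j-i}g_j,\qquad Z=\sum_{j=1}^kz_jg_j.$$

*The dynamics.* Fix $i\ge1$. List the indices $1,\dots,k$ one residue class modulo $i$ after another, each class in increasing order. Deal the entries of this list alternately into two sets, each of which then has at least $\lfloor k/2\rfloor$ elements. If $j-i\ge1$, then $j-i$ immediately precedes $j$ in the list. So $j-i$ never belongs to the set containing $j$, and Lemma 1 applies to each set with $e_j=u_{j-i}$. These variables are i.i.d. with zero mean, so the last term of (5) is at most $C/k$. Adding the two sets gives

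$$E\|U_i\|^2\le C(\rho+1/k)\quad\text{for all }i\ge1. \tag{7}$$

*The external noise.* Lemma 1 with $A=\{1,\dots,k\}$ and $e_j=z_j$ gives the upper bound in

$$q^2v_k\le E\|Z\|^2\le C\rho+v_k,\qquad q=\int_0^1tf(t)\,dt>0. \tag{8}$$

For the lower bound, $P1=1$ gives $\langle Z,1\rangle=\sum_jz_j|I_j|$. Given the noise, this has mean $\big(E\sum_j|I_j|\big)\cdot\frac1k\sum_jz_j$. The total length of the cells is at least $x_1\mathbf 1_{[0,1]}(x_1)$, which has mean $q$. The bound follows from $\|Z\|\ge|\langle Z,1\rangle|$ and Jensen's inequality.

*Reduction.* Put

$$R=\|P\mu-\mu\|^2+E\|S-\mu\|^2+\rho+1/k. \tag{9}$$

By (7), Assumption 3 and the triangle inequality for $(E\|\cdot\|^2)^{1/2}$, the first three terms of (6) together have mean square norm at most $CR$. With (8), this yields

$$\operatorname{MISE}\hat\mu_r\le C(R+v_k),\qquad v_k\le C(R+\operatorname{MISE}\hat\mu_r). \tag{10}$$

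It remains to show that $R\to0$.

*The gaps.* If $\ell(t)>2s$, then one of the intervals $(t-s,t)$, $(t,t+s)$ lies in $[0,1]$ and contains none of $x_1,\dots,x_{k-1}$. Therefore

$$\Pr\{\ell(t)>2s\}\le\sum_J\exp\Big(-(k-1)\int_Jf\Big), \tag{11}$$

where $J$ runs over those of the two intervals that lie in $[0,1]$.

Take $s=\varepsilon2^{-K}$ with $\varepsilon>0$ fixed. By Lebesgue's differentiation theorem, $\int_Jf\sim\varepsilon2^{-K}f(t)$ for almost every $t$. Since $f(t)>0$ and $k2^{-K}\to\infty$, the right side of (11) tends to zero. Thus $2^K\ell(t)\to0$ in probability for almost every $t$, and $\rho\to0$ by bounded convergence.

If $t\in(0,1)$ and the gap containing $t$ does not reach $1$, then $S(t)=\mu(x_j)$ for some $x_j\in[t,t+\ell(t)]$. As $\mu$ is continuous off a finite set, $S(t)\to\mu(t)$ in probability for almost every $t$. As $\mu$ is bounded on $[0,1]$, it follows that $E\|S-\mu\|^2\to0$.

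Finally, $\|P\mu-\mu\|\to0$ because the basis is complete. Hence $R\to0$, and (10) proves the theorem. ∎

## Appendix B: Proof of Theorem 2

By (10), it suffices to show that $R=\mathcal O(k^{-2\gamma/(2\gamma+1)})$.

Since $f\ge\delta$, the right side of (11) is at most $2e^{-(k-1)\delta s}$. Integrating over $s$ gives

$$E\ell(t)\le C/k\ \text{ for all }t\in[0,1],\qquad\text{and so}\qquad\rho\le C2^K/k. \tag{12}$$

Let $T$ consist of the break points and the point $1$. Almost surely, the gaps that meet $T$ have total length at most $\sum_{\tau\in T}\ell(\tau)$, and on them $|S-\mu|\le C$. On any other gap, $S(t)$ is a value of $\mu$ at a point of the same piece, within distance $\ell(t)$ of $t$. There $|S(t)-\mu(t)|^2\le C\ell(t)^\eta$, where $\eta=\min\{2\nu,1\}$. By Jensen's inequality and (12),

$$E\|S-\mu\|^2\le C\sum_{\tau\in T}E\ell(\tau)+C\int_0^1\big(E\ell(t)\big)^\eta dt\le Ck^{-\eta}. \tag{13}$$

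Next consider $\beta_{ln}=\langle\mu,\psi_{ln}\rangle$. If $J_{ln}$ contains no break point, Taylor's formula approximates $\mu$ on its interior to within $C2^{-l\gamma}$ by a polynomial of degree less than $p$. The wavelet has unit norm and is orthogonal to this polynomial, so $\beta_{ln}^2\le C2^{-l(2\gamma+1)}$.

At most $C$ intervals at each scale contain a break point, and for these $\beta_{ln}^2\le\int_{J_{ln}}\mu^2\le C2^{-l}$. They occur only when $2\gamma\le1$. In all cases, therefore, $\sum_n\beta_{ln}^2\le C2^{-2\gamma l}$, and

$$\|P\mu-\mu\|^2=\sum_{l\ge K}\sum_n\beta_{ln}^2\le C2^{-2\gamma K}. \tag{14}$$

Substituting (12)–(14) into (9) gives

$$R\le C\big(2^{-2\gamma K}+2^K/k+k^{-\eta}\big).$$

For the chosen $K$, the first two terms are $\mathcal O(k^{-2\gamma/(2\gamma+1)})$. So is the third, because $\gamma\le\nu$ implies $\eta\ge2\gamma/(2\gamma+1)$. ∎
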